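\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\Bfk}{\mathfrak{B}}
\newcommand{\Bfkp}{\mathfrak{B}_+}
\newcommand{\Bfkop}{\mathfrak{B}_{o,+}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Tbb}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Regularized Dual Problem in VARMA Spectral Estimation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of matching the covariance lags and the matricial cepstral coefficients of a Vector-valued Autoregressive Moving-Average (VARMA) process. Zhu and Zorzi have shown that a regularized dual problem for this task has a unique solution, which reproduces the covariances exactly and the cepstral coefficients up to an explicit error. Their proof studies separately the Hessian of the dual function, its behavior at the boundary, and its behavior at infinity. In this paper, we prove the same theorem under the same assumption without these three analyses. Existence follows from one estimate on a log-determinant, used twice. The moment conditions and uniqueness follow together from a completion of squares.
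\end{abstract}

\section{Introduction}\label{sec:intro}

Autoregressive Moving-Average (ARMA) models describe a stationary process by finitely many parameters, and moment problems allow one to compute these parameters by convex optimization. In the scalar case, poles and zeros can be estimated jointly from covariance lags and cepstral coefficients \cite{BEL-01}. Exact matching of both may be impossible, and Enqvist \cite{E-04} regularized the dual problem so that only the cepstral constraints are relaxed. This approach was later carried over to random fields \cite{RKL-16} and to generalized cepstral coefficients \cite{ZZ-23}.

For vector-valued processes, Ferrante, Pavon and Ramponi \cite{FPR-08} solved the covariance matching problem with a fixed prior by means of a Hellinger distance between spectra. Building on that distance, Zhu and Zorzi \cite{ZZ-26} recently defined matricial $W$-cepstral coefficients, which make it possible to estimate a full matricial MA part as well. Their main result \cite[Thm.~1]{ZZ-26} states that the regularized dual problem has exactly one solution and gives the moments of the corresponding spectral factor. The scalar case is contained in \cite[Thm.~5.2]{ZZ-23}.

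The difficulty is that the feasible set is open and unbounded. The proof in \cite{ZZ-26}, which is the only one we know in the matricial case, follows the scheme of Byrnes and Lindquist \cite{BL-06}; see also \cite[Sec.~VII]{FPR-08} and \cite[Sec.~V]{RFP-09}. One obtains strict convexity from the second variation, shows that the dual function diverges along sequences tending to the boundary or to infinity, and finally computes the first variation. In \cite{ZZ-26} this takes two lemmas and three propositions before the proof of the theorem begins.

We give a shorter route, based on three observations. First, since the zeroth cepstral coefficient is not prescribed, \emph{any} cepstral data are, up to a factor, covariance lags of some positive definite spectrum. The dual function then splits into two nonnegative parts of the same form. Second, for a positive definite polynomial matrix $X$, the function $\tr X^{-1}$ controls both $-\log\det X$ and its derivative in the frequency. An integral bound thus becomes a pointwise bound, and the boundary never has to be examined. Third, an increment of the dual function is exactly a linear term plus two squares. The linear term gives the moment conditions and the squares give uniqueness.

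The individual tools are classical. The principle that regularity of the basis functions keeps the minimizer in the interior is due to Byrnes and Lindquist \cite{BL-06,BL-08}, and bounding the multiplier by the linear part of the dual function is standard in that literature. The completion of squares is the usual one for the matrix fractional function \cite{BV-04}. It also appears in \cite[Sec.~V]{ZZ-26}, where it serves to interpret the estimator. Our contribution is the proof assembled from the three observations; the theorem belongs to Zhu and Zorzi. No result from the cited works is used in the proof.

Sec.~\ref{sec:formul} recalls the problem. Sec.~\ref{sec:dual} contains the whole proof. Sec.~\ref{sec:compar} compares it with the original one, and Sec.~\ref{sec:conclus} gives the conclusions.

{\em Notation.} Matrix functions are $m\times m$ and depend on $e^{i\vartheta}$ with $\vartheta\in\Tbb:=[0,2\pi)$. Inequalities between them hold pointwise in the positive semidefinite order. We write $\int f$ for $\frac{1}{2\pi}\int_0^{2\pi}f\,\mathrm d\vartheta$ and $\dot f$ for $\mathrm df/\mathrm d\vartheta$. A spectral density is an integrable, Hermitian positive semidefinite matrix function. The operator norm is $\|\cdot\|$, and $\|Y\|_A^2:=\tr(Y^*AY)$ for $A>0$. For $A\geq0$ we use freely that $\|A\|\leq\tr A$, that $|\tr(AB)|\leq\|B\|\tr A$, and that $\tr(AB)\geq0$ if $B\geq0$.

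\section{Optimal transport formulation}\label{sec:formul}

Let the covariance lags $R_0,\ldots,R_n$ and the $W$-cepstral coefficients $C_1,\ldots,C_n$ be given matrices in $\Rbb^{m\times m}$. In terms of a spectral factor $W$, the maximization of the transportation entropy in \cite{ZZ-26} reads
\begin{align*}
\max_W\;&\tr\int (W+W^*)\\
\text{s.t. }&\int e^{i\vartheta k}WW^*=R_k,\quad k=0,\ldots,n\\
&\frac12\int e^{i\vartheta k}(W+W^*)=C_k,\quad k=1,\ldots,n.
\end{align*}
We identify the Lagrange multipliers with polynomial matrices. Let $\Bfk$ be the finite-dimensional real vector space of functions
\begin{equation*}
X(e^{i\vartheta})=X_0+\frac12\sum_{k=1}^n\left(X_ke^{-i\vartheta k}+X_k^Te^{i\vartheta k}\right)
\end{equation*}
with $X_k\in\Rbb^{m\times m}$ and $X_0=X_0^T$, and set
\begin{align*}
\Bfkp&:=\{X\in\Bfk: X>0\text{ on }\Tbb\},\\
\Bfkop&:=\{X\in\Bfkp: X_0=I\}.
\end{align*}
For a fixed $\tau>0$, the regularized dual problem of \cite{ZZ-26} is
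\begin{equation}\label{pb}
\min_{P,Q}\ \tilde J_\tau(P,Q)\quad\text{s.t. } P\in\Bfkop,\ Q\in\Bfkp,
\end{equation}
where
\begin{align*}
\tilde J_\tau(P,Q):={}&\tr\int\left(Q^{-1}P^2+\tau P^{-1}\right)\\
&+\tr\sum_{k=0}^nQ_k^TR_k-2\tr\sum_{k=1}^nP_k^TC_k.
\end{align*}
As in \cite{ZZ-26}, the $C_k$ are arbitrary and the $R_k$ are subject to one condition.

\smallskip
\textbf{Feasibility assumption:} We have $R_k=\int e^{i\vartheta k}\bar\Phi$, $k=0,\ldots,n$, for some spectral density $\bar\Phi$ that is positive definite on an open interval.
\smallskip

Sums and integrals are related as follows. Let $G$ be a Hermitian integrable function such that $\int e^{i\vartheta k}G$ is real for $k=0,\ldots,n$. Then $\int e^{-i\vartheta k}G$ is the transpose of that matrix, and hence
\begin{equation}\label{pairing}
\tr\int XG=\tr\sum_{k=0}^nX_k^T\int e^{i\vartheta k}G,\qquad X\in\Bfk.
\end{equation}

\section{Regularized dual problem}\label{sec:dual}

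We begin by putting the two kinds of data on an equal footing. With $c:=1+4\sum_{k=1}^n\|C_k\|$, define
\begin{equation*}
\bar\Psi:=cI-2\sum_{k=1}^n\left(C_ke^{-i\vartheta k}+C_k^Te^{i\vartheta k}\right)\geq I,
\end{equation*}
so that $\int e^{i\vartheta k}\bar\Psi=-2C_k$ for $k=1,\ldots,n$. By \eqref{pairing} and $P_0=I$, the function $F:=\tilde J_\tau+cm$ is
\begin{align}
F(P,Q)={}&\tr\int\left(\bar\Psi P+\tau P^{-1}\right)\nonumber\\
&+\tr\int\left(\bar\Phi Q+Q^{-1}P^2\right).\label{F}
\end{align}
It has the same minimizers as $\tilde J_\tau$, and its four terms are nonnegative. The next lemma handles both lines of \eqref{F}.

\begin{lemma}\label{lem_bound}
Let $a,b>0$, and let $\Psi$ be a spectral density that is positive definite on an open interval. There is $\varepsilon>0$ such that every $X\in\Bfkp$ with
\begin{equation*}
\tr\int\left(\Psi X+aX^{-1}\right)\leq b
\end{equation*}
satisfies $\varepsilon I\leq X\leq\varepsilon^{-1}I$.
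\end{lemma}

\begin{proof}
The map $X\mapsto\int\|\Psi^{1/2}X\Psi^{1/2}\|$ is a norm on $\Bfk$, because a trigonometric polynomial that vanishes a.e.\ on an interval is zero. For $X$ as in the statement, this norm is at most $\tr\int\Psi X\leq b$. All norms on $\Bfk$ are equivalent, so $\|X\|+\|\dot X\|\leq L$ on $\Tbb$ with a constant $L>0$ independent of $X$.

Let $h:=-\log\det X$. From $\log x\leq x$ and Jacobi's formula we get
\begin{equation*}
h\leq\tr X^{-1},\qquad|\dot h|=|\tr(X^{-1}\dot X)|\leq L\tr X^{-1}.
\end{equation*}
A function exceeds its mean by at most its total variation. Therefore, everywhere on $\Tbb$,
\begin{equation}\label{logdet}
h\leq\int h+2\pi\int|\dot h|\leq(1+2\pi L)\tr\int X^{-1}.
\end{equation}
Thus $\det X\geq e^{-K}$ with $K:=(1+2\pi L)b/a$. The eigenvalues of $X$ are at most $L$, so each of them is at least $e^{-K}L^{1-m}$.
\end{proof}

The second lemma is an exact formula for the increments of $F$.

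\begin{lemma}\label{lem_squares}
Let $(P,Q)$ and $(\hat P,\hat Q)=(P+\delta P,Q+\delta Q)$ belong to $\Bfkop\times\Bfkp$, and put $W:=Q^{-1}P$, $\hat W:=\hat Q^{-1}\hat P$. Then
\begin{equation}\label{increment}
F(\hat P,\hat Q)-F(P,Q)=\ell(\delta P,\delta Q)+\rho,
\end{equation}
where
\begin{align*}
\ell(\delta P,\delta Q):={}&\tr\int\delta Q\left(\bar\Phi-WW^*\right)\\
&+\tr\int\delta P\left(\bar\Psi+W+W^*-\tau P^{-2}\right),\\
\rho:={}&\int\|\hat W-W\|_{\hat Q}^2+\tau\int\|\hat P^{-1}-P^{-1}\|_{\hat P}^2.
\end{align*}
\end{lemma}

\begin{proof}
We have $\hat Q\hat W=\hat P$ and $PW=W^*P=W^*QW=PQ^{-1}P$. Expanding the square gives
\begin{align*}
\|\hat W-W\|_{\hat Q}^2={}&\tr\big[\hat Q^{-1}\hat P^2-\hat P(W+W^*)+\hat QWW^*\big]\\
={}&\tr\big[\hat Q^{-1}\hat P^2-Q^{-1}P^2\big]\\
&-\tr\big[\delta P(W+W^*)-\delta Q\,WW^*\big].
\end{align*}
In the same way,
\begin{equation*}
\|\hat P^{-1}-P^{-1}\|_{\hat P}^2=\tr\big[\hat P^{-1}-P^{-1}+\delta P\,P^{-2}\big].
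\end{equation*}
Substitute these expressions into $\ell+\rho$ and compare with \eqref{F}.
\end{proof}

\begin{theorem}[Zhu and Zorzi {\cite[Thm.~1]{ZZ-26}}]\label{thm_main}
Under the feasibility assumption, Problem \eqref{pb} has exactly one solution $(P,Q)$, and $W=Q^{-1}P$ satisfies
\begin{align}
&\int e^{i\vartheta k}WW^*=R_k,\quad k=0,\ldots,n,\label{cov}\\
&\frac12\int e^{i\vartheta k}(W+W^*)=C_k+E_k,\quad k=1,\ldots,n,\label{cep}
\end{align}
where $E_k:=\frac\tau2\int e^{i\vartheta k}P^{-2}$.
\end{theorem}

\begin{proof}
\emph{Existence.} Consider the feasible pairs with $F(P,Q)\leq b:=F(I,I)$. For them, each line of \eqref{F} is at most $b$. Lemma~\ref{lem_bound} with $\Psi=\bar\Psi$ and $a=\tau$ gives
\begin{equation*}
\varepsilon I\leq P\leq\varepsilon^{-1}I.
\end{equation*}
Hence $\tr(Q^{-1}P^2)\geq\varepsilon^2\tr Q^{-1}$, and Lemma~\ref{lem_bound} with $\Psi=\bar\Phi$ and $a=\varepsilon^2$ gives
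\begin{equation*}
\eta I\leq Q\leq\eta^{-1}I.
\end{equation*}
The constants $\varepsilon,\eta>0$ do not depend on the pair. Together with $P_0=I$, these bounds define a compact subset of $\Bfkop\times\Bfkp$ which contains $(I,I)$ and outside of which $F>b$. The continuous function $F$ has a minimizer $(P,Q)$ on this subset, and it solves \eqref{pb}.

\emph{Moment conditions.} Take any $\delta P,\delta Q\in\Bfk$ with $\delta P_0=0$. For small real $t$, the functions $\hat P=P+t\,\delta P$ and $\hat Q=Q+t\,\delta Q$ are uniformly positive definite, so $\hat W-W$ and $\hat P^{-1}-P^{-1}$ are $O(t)$ uniformly on $\Tbb$. By \eqref{increment},
\begin{equation*}
0\leq t\,\ell(\delta P,\delta Q)+O(t^2)
\end{equation*}
for both signs of $t$. Thus $\ell(\delta P,\delta Q)=0$.

The symmetry $G(e^{-i\vartheta})=\overline{G(e^{i\vartheta})}$ holds for $P$ and $Q$, and it is preserved by sums, products, inverses and adjoints. Hence $WW^*$, $W+W^*$ and $P^{-2}$ have real Fourier coefficients, and \eqref{pairing} turns $\ell=0$ into
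\begin{align*}
0={}&\tr\sum_{k=0}^n\delta Q_k^T\Big[R_k-\int e^{i\vartheta k}WW^*\Big]\\
&+\tr\sum_{k=1}^n\delta P_k^T\Big[\int e^{i\vartheta k}(W+W^*)-2C_k-2E_k\Big].
\end{align*}
The brackets are real matrices, and the one with $k=0$ is symmetric. We may therefore choose each $\delta Q_k$ and $\delta P_k$ equal to its bracket. It follows that all the brackets vanish, which is \eqref{cov} and \eqref{cep}.

\emph{Uniqueness.} Let $(\hat P,\hat Q)$ be any solution. Since $\ell=0$, \eqref{increment} gives $\rho=0$. The integrands in $\rho$ are continuous and nonnegative, so $\hat P=P$ and $\hat W=W$. Then $\hat Q=\hat P\hat W^{-1}=Q$.
\end{proof}

\section{Comparison with the original proof}\label{sec:compar}

Lemma~\ref{lem_bound} replaces three results of \cite{ZZ-26}. These are the boundedness of $\Bfkop$, obtained from a double integral (Lemma~2 there), the divergence at the boundary, obtained by following poles in two separate cases (Proposition~3), and the divergence at infinity, obtained by normalizing and extracting subsequences (Proposition~4). The closedness of the sublevel sets is not needed either, because the bounds exhibit a compact set directly.

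Lemma~\ref{lem_squares} replaces the second differential of the integrand (Lemma~1 there), the strict convexity of its integral (Proposition~2), and the separate computation of the first variation. Our proof does not appeal to convexity at any point.

\begin{remark}
Estimate \eqref{logdet} also covers a step that is only sketched in \cite[Prop.~3]{ZZ-26}. There, for a sequence $X^l$ tending to the boundary of $\Bfkp$, the divergence of $\tr\int(X^l)^{-1}$ is inferred from a pole of the integrand approaching the unit circle. The conclusion is correct, but the motion of a pole does not by itself imply it: the Poisson kernel $(1-r^2)/|1-re^{i\vartheta}|^2$ has integral one for all $0<r<1$. A complete argument along those lines needs a further step, such as Fatou's lemma combined with the nonintegrability of the limit. With \eqref{logdet} the conclusion is immediate, since $L$ can be fixed along the sequence while $-\log\det X^l$ diverges at a frequency where the limit is singular.
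\end{remark}

\section{Conclusions}\label{sec:conclus}

We have given a self-contained proof of the theorem of Zhu and Zorzi for all dimensions $m$, all orders $n$, all $\tau>0$ and all cepstral data, under the original feasibility assumption. Once the dual function is written in the form \eqref{F}, the proof consists of the estimate \eqref{logdet} and the identity \eqref{increment}.

The proof of Lemma~\ref{lem_bound} uses only that $\Bfk$ is a finite-dimensional space of continuously differentiable Hermitian functions on the circle that are determined by their values on an interval. It may therefore be useful for versions of the problem in which the covariance lags are replaced by the output statistics of a filter bank, as in \cite{FPR-08}.

\end{document}
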